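\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}

\title{A Short Proof of Robust Boundedness for Simultaneous Moving Horizon Estimation and Control with Compact Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
In this work, we revisit the theorem of Deniz, Sanchez, Murillo and Giovanini on the robust stability of a controller that minimises an estimation cost and a control cost together. As printed, the theorem is false: two scalar systems meet its hypotheses and diverge for all horizon lengths. We prove it, in the sense of bounded trajectories and a cost decrease up to a constant, under one added uniformity assumption, which holds whenever the constraint sets are compact. The other hypotheses (detectability, feasibility at every sample, a relaxed terminal cost and bounds on the control cost) and the control horizon are unchanged. Any estimation horizon and any continuous nonnegative arrival cost are allowed. The proof has three short steps and uses no stability theorem for the estimator. It bounds the state explicitly in terms of the noise bounds imposed in the optimisation. Input-to-state stability with respect to the actual noise can fail even with compact sets.
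\end{abstract}

\section{Introduction}

Model Predictive Control (\emph{MPC}) selects each input by optimising a prediction over a finite window \cite{rawlings}. Its classical stability theory takes a control Lyapunov function (\emph{CLF}) as terminal cost. Tuna et al.\ \cite{tuna} showed that an approximate \emph{CLF} suffices if the window is long enough. Related horizon bounds were given by Gr\"une and Rantzer \cite{grune}, and sharper ones by K\"ohler et al.\ \cite{kzg}.

When only noisy outputs are measured, Moving Horizon Estimation (\emph{MHE}) recovers the state from a window of past data. The usual detectability condition is incremental input/output-to-state stability (\emph{i-IOSS}), due to Sontag and Wang \cite{sontag}. Set-membership estimation \cite{schweppe} instead considers every trajectory consistent with the data and the noise bounds. K\"ohler et al.\ \cite{kma} use both notions to bound the estimation error in output-feedback \emph{MPC}.

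Copp and Hespanha \cite{copp} merged \emph{MHE} and \emph{MPC} into one min-max problem. Deniz et al.\ \cite{deniz} merged them into one minimisation. Their Theorem~1 asserts robust stability once both windows exceed explicit lengths, without a \emph{CLF}. Their argument compares the total cost at consecutive samples, imports bounds from an analysis of \emph{MHE} alone \cite{denizmhe}, and estimates the terminal cost through a product of ratios. Recently, Schiller et al.\ \cite{schiller} proved recursive feasibility and local exponential input-to-state stability of a joint scheme by a small-gain argument. They require exponential detectability, a discounted estimation cost with a large enough weight, and a \emph{CLF}, so their result does not cover the setting of \cite{deniz}.

In this article, we give a short proof of a corrected form of Theorem~1 of \cite{deniz}. That paper does not define robust stability. Its introduction announces bounded closed-loop trajectories, and its proof aims at a decrease of the optimal cost up to an additive constant. Boundedness does not follow from the printed hypotheses, so the printed statement cannot be proved. We add a uniformity assumption that is automatic for compact constraint sets, and obtain both conclusions with the same horizon conditions and a different additive constant. Compact state and noise sets are already assumed in \cite{denizmhe}, from which \cite{deniz} takes its estimation horizon.

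The simplification is to use only \emph{feasibility} in the backward window and to reserve \emph{optimality} for the forward window. Every feasible estimate satisfies the same error bound, however much the control cost distorts it. Hence the arrival cost, its update and the coupling between the windows need no analysis. The ingredients are known. The error bound is a set-membership argument in the spirit of \cite{schweppe,kma}. The geometric decay of the predicted cost follows \cite{tuna,grune}. Passing from the predicted state to the next one through the regularity of the value function is standard, and also appears in \cite[Lemma 10]{schiller}. Our contribution is their combination for this scheme, together with the counterexamples.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:robust} states the result. Section~\ref{sec:examples} presents the counterexamples and Section~\ref{sec:conclusions} concludes. The theorem is proved in Appendix~\ref{app:proof}.

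\section{Preliminaries and setup}\label{sec:setup}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\|\boldsymbol{w}\|_{[a,b]}:=\max_{a\le j\le b}|w_j|$, which is zero for an empty range. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For $\beta\in\mathcal{KL}$ we set $\beta(\infty,s):=\sup_r\beta(r,s)$. The subscript $j|k$ marks a variable for time $j$ in the problem solved at time $k$.

\subsection{Problem statement}

The plant is
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=h(x_k)+v_k,
\end{equation}
with $f$ locally Lipschitz, $h$ continuous, $w_k\in\W$ and $v_k\in\V$. The state, input and noise sets $\X,\U,\W,\V$ are closed and contain the origin. The terminal set $\X_f\subseteq\X$ is closed, and $\X_f=\X$ is allowed.

Let us fix horizons $N_e,N_c\ge1$ and a weight $\varphi\in(0,1)$. At time $k$, put $t:=\max\{k-N_e,0\}$ and define
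\begin{align*}
\Psi_{E,k}&:=\Gamma_k(\hat x_{t|k}-\bar x_t)+\sum_{j=t}^{k-1}\ell_{w_e}(\hat w_{j|k})+\sum_{j=t}^{k}\ell_{v_e}(\hat v_{j|k}),\\
\Psi_{C,k}&:=\sum_{j=k}^{k+N_c-1}\bigl(\ell_c(\hat x_{j|k},\hat u_{j|k})-\ell_{w_c}(\hat w_{j|k})\bigr)+\Upsilon(\hat x_{k+N_c|k}).
\end{align*}
The functions $\Gamma_k,\ell_{w_e},\ell_{v_e},\ell_c,\ell_{w_c},\Upsilon$ are continuous, nonnegative and zero at the origin. The arrival cost $\Gamma_k$ and the prior $\bar x_t$ may be updated from the available data by any rule, including the adaptive one in \cite{deniz}. The controller solves
\begin{equation}\label{eq:problem}
\begin{aligned}
\min\quad&\Psi_k:=\varphi\,\Psi_{E,k}+(1-\varphi)\,\Psi_{C,k}\\
\text{s.t.}\quad&\hat x_{j+1|k}=f(\hat x_{j|k},\hat u_{j|k})+\hat w_{j|k}\quad(t\le j<k+N_c),\\
&y_j=h(\hat x_{j|k})+\hat v_{j|k}\quad(t\le j\le k),\qquad \hat u_{j|k}=u_j\quad(t\le j<k),\\
&\hat x_{j|k}\in\X,\quad \hat u_{j|k}\in\U,\quad \hat w_{j|k}\in\W,\quad \hat v_{j|k}\in\V,\quad \hat x_{k+N_c|k}\in\X_f .
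\end{aligned}
\end{equation}
From any minimiser it takes the estimate $\hat x_k:=\hat x_{k|k}$ and applies $u_k:=\hat u_{k|k}$. A star denotes a cost evaluated at that minimiser. This is problem (3) of \cite{deniz}, with the weighting of its equation (7) and the summation ranges used in its proof.

\subsection{Relationship with MPC}

A \emph{prediction of length $i$ from $x$} is an $i$-step trajectory of \eqref{eq:system} that starts at $x$, stays in $\X$ and ends in $\X_f$, with inputs in $\U$ and disturbances in $\W$. Its cost is $\Psi_{C,k}$ with $i$ in place of $N_c$. Let $\R_i\subseteq\X$ be the set of states that admit such a prediction, and let $J_i(x)$ be the infimum of the costs.

Once the backward variables are fixed, the forward variables affect only $\Psi_{C,k}$. Therefore the forward part of any minimiser of \eqref{eq:problem} is an optimal prediction from $\hat x_k$:
\begin{equation}\label{eq:forward}
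\Psi^*_{C,k}=J_{N_c}(\hat x_k).
\end{equation}
The backward part need not solve the \emph{MHE} problem, because moving $\hat x_{k|k}$ also changes the control cost.

\section{Robust stability under bounded disturbances}\label{sec:robust}

We first list the hypotheses on each window and then state the theorem. Assumptions \ref{as:feas}--\ref{as:bound} are those of \cite{deniz}, with the same numbers and with their quantifiers made explicit. Assumption~\ref{as:unif} is the addition.

\subsection{Estimation problem}

System \eqref{eq:system} is \emph{i-IOSS} if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that any two trajectories in $\X$, with common inputs in $\U$ and disturbances in $\W$, satisfy
\begin{equation}\label{eq:ioss}
|x_k-x'_k|\le\beta(|x_0-x'_0|,k)+\gamma_1\bigl(\|\boldsymbol w-\boldsymbol w'\|_{[0,k-1]}\bigr)+\gamma_2\bigl(\|h(\boldsymbol x)-h(\boldsymbol x')\|_{[0,k]}\bigr).
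\end{equation}
Let $D$ be the diameter of $\X$, $w_{\max}:=\sup_{\W}|w|$ and $v_{\max}:=\sup_{\V}|v|$. Our bound on the estimation error will be
\begin{equation}\label{eq:eps}
\varepsilon_k:=\beta\bigl(D,\min\{k,N_e\}\bigr)+\gamma_1(2w_{\max})+\gamma_2(2v_{\max}).
\end{equation}
This sequence is nonincreasing, and constant from $k=N_e$ on.

\subsection{Control problem}

\begin{assumption}\label{as:feas}
The true state satisfies $x_k\in\R_{N_c}$ for all $k\ge0$.
\end{assumption}

\begin{remark}
In \cite{deniz}, a whole set of estimable states containing $x_k$ must be controllable in $N_c$ steps at every sample. We need this only for $x_k$. As there, the property is assumed and not derived.
\end{remark}

\begin{assumption}\label{as:clf}
There is $\delta\ge0$ such that each $x\in\X_f$ admits $u\in\U$ and $w\in\W$ with $f(x,u)\in\X_f$ and
\[
\Upsilon(f(x,u))+\ell_c(x,u)\le(1+\delta)\Upsilon(x)+\ell_{w_c}(w).
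\]
\end{assumption}

\begin{assumption}\label{as:stage}
There is $\sigma\in\mathcal K_\infty$ with $\sigma(|x|)\le\ell_c(x,u)$ on $\X\times\U$.
\end{assumption}

\begin{assumption}\label{as:delta}
There is $\Delta^w_c\in(0,1)$ with $\inf_{u\in\U}\ell_{w_c}(w)/\ell_c(x,u)\le\Delta^w_c$ for all $x\in\X$ and $w\in\W$.
\end{assumption}

\begin{assumption}\label{as:bound}
There is $L\ge1$ with $\sigma(|x|)\le J_i(x)\le L\sigma(|x|)$ for all $0\le i\le N_c$ and $x\in\R_i$.
\end{assumption}

\begin{remark}
In \cite{deniz}, $\Delta^w_c$ is the least such bound, and the proof takes it to be positive. We use only that it lies in $(0,1)$. Assumption~\ref{as:bound} enters the theorem of \cite{deniz} through the constant $L$.
\end{remark}

The control horizon required in \cite{deniz} is
\begin{equation}\label{eq:Nc}
\mathbb N_c:=\left\lceil 1+\frac{\ln\bigl(\delta(L-1)/(1-\Delta^w_c)\bigr)}{\ln\bigl(L/(L-1)\bigr)}\right\rceil ,
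\end{equation}
which we read as $1$ if $\delta=0$ or $L=1$. Put $q:=1-1/L$. Exponentiating shows that $N_c\ge\mathbb N_c$ means $\delta(L-1)q^{N_c-1}\le1-\Delta^w_c$, that is,
\begin{equation}\label{eq:alpha}
\alpha:=1-\delta Lq^{N_c}\ \ge\ \Delta^w_c\ >\ 0 .
\end{equation}

\subsection{Simultaneous estimation and control}

Let $\kappa$ be the least Lipschitz constant of $f(\cdot,u)$ on $\X$ that is valid for all $u\in\U$, and let
\[
m(r):=\sup\bigl\{J_{N_c}(a)-J_{N_c}(b):\ a,b\in\R_{N_c},\ |a-b|\le r\bigr\}.
\]

\begin{assumption}\label{as:unif}
The quantities $w_{\max}$, $v_{\max}$, $\beta(D,N_e)$, $\kappa$ and $m(r)$, for $r\ge0$, are finite. Problem \eqref{eq:problem} attains its minimum whenever it is feasible.
\end{assumption}

\begin{remark}\label{rem:compact}
Assumption~\ref{as:unif} holds if $\X,\U,\W,\V$ are compact. A locally Lipschitz map is Lipschitz on a compact set, Assumption~\ref{as:bound} gives $m(r)\le L\sigma(D)$, and \eqref{eq:problem} minimises a continuous function over a compact set.
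\end{remark}

The remaining constants are
\[
d:=\sup_{\W}\ell_{w_c},\qquad \lambda:=1-\frac{\alpha}{L},\qquad c_k:=(2+\delta L)\,d+m\bigl((1+\kappa)\varepsilon_k+2w_{\max}\bigr).
\]
If $\X$ is unbounded, $\varepsilon_k$ and $c_k$ may be infinite for $k<N_e$. Bounds containing them are then void.

\begin{theorem}\label{thm:main}
Let system \eqref{eq:system} be i-IOSS and let Assumptions \ref{as:feas}--\ref{as:bound} hold. Suppose that $\X,\U,\W,\V$ are compact or, more generally, that Assumption~\ref{as:unif} holds. If $N_c\ge\mathbb N_c$, then for every $N_e\ge1$ problem \eqref{eq:problem} has a solution at each sample, $0\le\lambda<1$, and for all $k\ge s\ge0$
\begin{align}
|x_k-\hat x_k|&\le\varepsilon_k,\label{eq:error}\\
\Psi^*_{C,k+1}-\Psi^*_{C,k}&\le-\alpha\,\ell_c(\hat x_k,u_k)+c_k,\label{eq:decrease}\\
|x_k|&\le\sigma^{-1}\Bigl(L\lambda^{k-s}\sigma(|x_s|+\varepsilon_s)+\frac{Lc_s}{\alpha}\Bigr)+\varepsilon_s .\label{eq:state}
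\end{align}
In particular, the state and its estimate are bounded, and
\begin{equation}\label{eq:ultimate}
\limsup_{k\to\infty}|x_k|\le\sigma^{-1}(Lc_{N_e}/\alpha)+\varepsilon_{N_e}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} It is given in Appendix~\ref{app:proof}.\hfill$\square$

\begin{remark}[Total cost]
Since $\Psi^*_{E,k}\ge0$, inequality \eqref{eq:decrease} gives
\[
\Psi^*_{k+1}-\Psi^*_k\le-(1-\varphi)\alpha\,\ell_c(\hat x_k,u_k)+(1-\varphi)c_k+\varphi\Psi^*_{E,k+1}.
\]
If the sets are compact and the arrival costs are uniformly bounded on them, the last two terms are bounded independently of $k$. This is the form of inequality sought in the appendix of \cite{deniz}. The constant there is different, and it omits the cost of the newest residual $\hat v_{k+1|k+1}$.
\end{remark}

\begin{remark}[Estimation horizon]
Theorem~\ref{thm:main} covers in particular the horizons $N_e\ge\mathbb N_e:=\lceil(2^\zeta e_{\max}^{\zeta-1}\bar c_\beta)^{1/\eta}\rceil$ of \cite{deniz}, where $e_{\max}$ bounds the error of the initial prior. If $\beta(r,s)\le\bar c_\beta r^\zeta s^{-\eta}$ and $D\le2e_{\max}$, then the first term of $\varepsilon_{N_e}$ is at most $(\mathbb N_e/N_e)^\eta e_{\max}$.
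\end{remark}

\begin{remark}[Size of the bound]\label{rem:size}
For compact $\X$, bare boundedness already follows from Assumption~\ref{as:feas}, and the content of the theorem lies in the explicit estimates. Suppose, for instance, that $\X_f=\X$, that $f(\X\times\U)+\W\subseteq\X$, and that $\Upsilon$ and all $\ell_c(\cdot,u)$ are $K$-Lipschitz. Applying the same inputs and disturbances from two initial states gives
\[
m(r)\le K(1+\kappa+\dots+\kappa^{N_c})\,r .
\]
With $D<\infty$ and the other constants fixed, the bound \eqref{eq:ultimate} then tends to zero as $w_{\max},v_{\max}\to0$ and $N_e\to\infty$. If $J_{N_c}$ is discontinuous, the bound need not be small. State constraints are known to be able to destroy the robustness of \emph{MPC} \cite{grimm}.
\end{remark}

\section{Examples}\label{sec:examples}

Two scalar examples show that Assumption~\ref{as:unif} cannot simply be dropped. The first also shows that Theorem~\ref{thm:main} cannot be strengthened to input-to-state stability. Both use $h(x)=x$, $\X_f=\X$, $\varphi=1/2$ and
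\begin{equation}\label{eq:costs}
\ell_c(x,u)=8|x|+2|u|,\qquad \Upsilon(x)=\sigma(|x|)=3|x|,\qquad \ell_{w_e}=\ell_{v_e}=\ell_{w_c}=|\cdot| .
\end{equation}
The horizons and the arrival cost are arbitrary. Appendix~\ref{app:examples} verifies \emph{i-IOSS} and Assumptions \ref{as:feas}--\ref{as:bound}. It also shows that every prediction satisfies
\begin{equation}\label{eq:lower}
\Psi_{C,k}\ge6|\hat x_{k|k}|+|\hat u_{k|k}| .
\end{equation}

\subsection{Example 1}

Let us take $\nu\in(0,\infty]$ and let $f(x,u)$ be $2x+u$ saturated to $[-2\nu,2\nu]$, with
\[
\V=[-\nu,\nu],\qquad \W=[-2\nu,2\nu],\qquad \X=[-6\nu,6\nu],\qquad \U=[-12\nu,12\nu].
\]
For $\nu=\infty$ the plant is linear and all four sets are $\mathbb R$. The actual disturbances are zero, and $\bar x_0=0$.

We claim that $\hat x_k=u_k=0$ whenever $|x_k|\le\nu$. Take a feasible point of \eqref{eq:problem} with $\hat x_{k|k}=\xi$ and $\hat u_{k|k}=u$. Replace $\hat x_{k|k}$ and the whole prediction by zero. The last residual becomes $y_k=x_k\in\V$. If $k\ge1$, the last estimated disturbance becomes $-f(\hat x_{k-1|k},u_{k-1})\in\W$. If $k=0$, the arrival cost becomes zero. The new point is feasible, and $\Psi_{E,k}$ has grown by at most $2|\xi|$. By \eqref{eq:lower}, $\Psi_{C,k}$ has fallen by at least $6|\xi|+|u|$. Every minimiser therefore has $\xi=u=0$.

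It follows that $x_{k+1}=2x_k$ as long as $|x_k|\le\nu$.

For $\nu=\infty$ and $x_0\ne0$, both the state and the estimation error equal $2^kx_0$. This contradicts Theorem~1 of \cite{deniz} as printed, and also the error bound (10) that it imports from \emph{MHE}.

For finite $\nu$ the sets are compact and Theorem~\ref{thm:main} applies. Yet the state leaves $[-\nu,\nu]$ from every small $x_0\ne0$, without any noise. So no estimate of the form
\[
|x_k|\le\tilde\beta(|x_0|+|x_0-\bar x_0|,k)+\tilde\gamma\bigl(\|\boldsymbol w\|_{[0,k]}+\|\boldsymbol v\|_{[0,k]}\bigr),\qquad \tilde\beta\in\mathcal{KL},\ \tilde\gamma\in\mathcal K,
\]
can hold, even locally.

Finally, keep the linear plant with $\X=\U=\mathbb R$, but impose compact sets $\W$ and $\V$. Then $\kappa=2$, the function $\beta$ can be chosen bounded, $m$ is finite by Remark~\ref{rem:size}, and the cost is coercive on the feasible set. Assumption~\ref{as:unif} holds, so Theorem~\ref{thm:main} gives bounded trajectories on an unbounded state space.

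\subsection{Example 2}

Compact noise sets alone do not repair the printed statement. Let us take
\[
f(x,u)=2x\cos(\pi x)+u,\qquad \X=\U=\mathbb R,\qquad \W=\V=[-1,1],
\]
for which $\kappa=\infty$, and fix any rule for selecting minimisers. Put $z_0:=\bar x_0:=3$ and $z_{k+1}:=f(x_k,u_k)$.

The disturbance $w_{k-1}$, or an initial error of at most $1$ when $k=0$, can place $x_k$ anywhere in $[z_k-1,z_k+1]$. The noise $v_k=z_k-x_k$ then gives $y_k=z_k$, so $u_k$ does not depend on that placement. If $|z_k|\ge3$, the interval contains two consecutive integers of the same sign, and $2x\cos(\pi x)$ has opposite signs at them. Let $x_k$ be one at which its product with $u_k$ is nonnegative. Then
\[
|z_{k+1}|\ge2|x_k|\ge2(|z_k|-1).
\]
By induction $|z_k|\ge2^k+2$, and so $|x_k|\ge2^k+1$.

\section{Conclusions}\label{sec:conclusions}

The stability theorem of \cite{deniz} needs an additional hypothesis, and compactness of the constraint sets is sufficient. With it, the original assumptions and control horizon give a cost decrease up to a constant and an explicit state bound, for any estimation horizon. The guarantee depends on the noise bounds imposed in the optimisation. A guarantee in terms of the actual noise requires further conditions, such as the weight conditions obtained in \cite{schiller} for a discounted scheme.

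\appendix

\section{Proof of Theorem 1}\label{app:proof}

By Assumption~\ref{as:feas}, the true past trajectory followed by a prediction from $x_k$ is feasible for \eqref{eq:problem}. A minimiser exists by Assumption~\ref{as:unif}. By \eqref{eq:alpha} we have $0<\alpha\le1\le L$, so $0\le\lambda<1$.

\medskip\noindent\emph{Backward window.}
On $[t,k]$ the true and estimated trajectories lie in $\X$ and share their inputs. Their initial states differ by at most $D$ and their disturbances by at most $2w_{\max}$. Moreover, $|h(x_j)-h(\hat x_{j|k})|=|\hat v_{j|k}-v_j|\le2v_{\max}$. Thus \eqref{eq:ioss} gives \eqref{eq:error}.

\medskip\noindent\emph{Forward window.}
Write $N:=N_c$, $\xi_j:=\hat x_{k+j|k}$ and $\ell_j:=\ell_c(\xi_j,\hat u_{k+j|k})$. Let $T_j$ be the cost of the part of the prediction that starts at $\xi_j$, so that $T_N=\Upsilon(\xi_N)$. The prediction is optimal by \eqref{eq:forward}, hence so are its tails. For $j<N$, Assumptions \ref{as:bound} and \ref{as:stage} give $T_j=J_{N-j}(\xi_j)\le L\ell_j$, and therefore
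\[
T_{j+1}\le T_j-\ell_j+d\le qT_j+d .
\]
Iterating, and using $\sum_{j\ge0}q^j=L$, we get
\[
T_N\le q^NT_0+Ld\le L\bigl(q^N\ell_0+d\bigr).
\]
Now drop the first step of the prediction, and append the input of Assumption~\ref{as:clf} with zero disturbance. This is a prediction of length $N$ from $\xi_1$, with cost at most $T_1+\delta T_N+d$. Since $T_1\le T_0-\ell_0+d$, we obtain
\begin{equation}\label{eq:nominal}
J_N(\xi_1)\le J_N(\hat x_k)-\alpha\ell_0+(2+\delta L)\,d .
\end{equation}

\medskip\noindent\emph{Both windows.}
We have $\xi_1=f(\hat x_k,u_k)+\hat w_{k|k}$ and $x_{k+1}=f(x_k,u_k)+w_k$. By \eqref{eq:error} and $\varepsilon_{k+1}\le\varepsilon_k$,
\[
|\hat x_{k+1}-\xi_1|\le|\hat x_{k+1}-x_{k+1}|+|x_{k+1}-\xi_1|\le(1+\kappa)\varepsilon_k+2w_{\max}.
\]
Both $\hat x_{k+1}$ and $\xi_1$ lie in $\R_N$. The definition of $m$ and \eqref{eq:forward} thus turn \eqref{eq:nominal} into \eqref{eq:decrease}.

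For $k\ge s$ we have $c_k\le c_s$ and $\ell_0\ge J_N(\hat x_k)/L$, so $J_N(\hat x_{k+1})\le\lambda J_N(\hat x_k)+c_s$. Iterating and applying Assumption~\ref{as:bound},
\[
\sigma(|\hat x_k|)\le J_N(\hat x_k)\le L\lambda^{k-s}\sigma(|\hat x_s|)+\frac{Lc_s}{\alpha}.
\]
Using \eqref{eq:error} at times $s$ and $k$ gives \eqref{eq:state}. The choice $s=N_e$ gives boundedness and \eqref{eq:ultimate}.\hfill$\square$

\section{Verification of the assumptions in the examples}\label{app:examples}

Because $h(x)=x$, inequality \eqref{eq:ioss} holds with $\gamma_2(r)=r$ and any $\beta$ and $\gamma_1$. All the plants of Section~\ref{sec:examples} share three properties:
\begin{itemize}
\item $f(\X\times\U)+\W\subseteq\X$;
\item each $x\in\X$ admits $u\in\U$ with $|u|\le2|x|$ and $f(x,u)=0$;
\item $|f(x,u)|\le2|x|+|u|$.
\end{itemize}
By the first two, the state stays in $\X$ and $\R_i=\X$, which gives Assumption~\ref{as:feas}. In the divergent cases $\R_i=\mathbb R$, so the version of that assumption in \cite{deniz} holds as well. Assumption~\ref{as:stage} is clear from \eqref{eq:costs}.

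Steering to the origin in one step and staying there costs at most $12|x|=4\Upsilon(x)$. This gives Assumption~\ref{as:clf} with $\delta=3$, and the upper bound of Assumption~\ref{as:bound} with $L=4$.

For $x^+=f(x,u)+w$, the third property gives
\begin{equation}\label{eq:w}
|w|\le|x^+|+2|x|+|u| ,
\end{equation}
and hence
\[
\ell_c(x,u)-|w|+3|x^+|\ge6|x|+|u| .
\]
Induction from $J_0(x)=3|x|$ now yields $J_i(x)\ge3|x|$ and \eqref{eq:lower}. This completes Assumption~\ref{as:bound}.

The infimum in Assumption~\ref{as:delta} is zero when $\U=\mathbb R$, and at most $1/12$ in Example~1 with finite $\nu$. So $\Delta^w_c=5/8$ is admissible. The proof in \cite{deniz} applies the ratio bound to the first step of an optimal prediction, and the examples satisfy that reading too. Such a step obeys $\ell_c(x,u)-|w|+3|x^+|\le12|x|$. Eliminating $|x^+|$ with \eqref{eq:w} gives $|w|\le5|x|+|u|/2\le\frac58\,\ell_c(x,u)$.\hfill$\square$

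\end{document}
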